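\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled, noline, linesnumbered, noend]{algorithm2e}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\STAT}{\mathit{STAT}}

\title{SeedTree with a Corrected Push-Down Rule:\\ A Short Proof of Dynamic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit SeedTree, the self-adjusting tree of Pourdamghani, Avin, Sama and Schmid, in which a node stores up to $c$ items and items are found by local routing along fixed random addresses. Their main theorem asserts dynamic optimality for every $c\ge1$. We show that it is false for the push-down rule as published, and give a short proof for a corrected and simpler rule: stop pushing at the first node that has room. The proof consists of a potential function and two lemmas, and uses no working set bound. Against an oblivious adversary, the competitive ratio is at most $9c+25$ in the original cost model, and at most $16$ for every $c$ if each access also pays for visiting the root. These ratios are strict from a sparse initial tree. From the half-full initial tree of the original paper, they hold with an additive term $O(n\log n)$ for $n$ items.
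\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about trees that adapt to their workload and can still be searched without a central map. Items are stored in the nodes of a binary tree, at most $c$ to a node, and are requested online. An access costs the depth of the item, and moving an item by one level costs one unit. An algorithm is \emph{dynamically optimal} if its total cost is within a constant factor of the offline optimum.

Such trees serve as components of reconfigurable networks. Dynamically optimal algorithms were first found under the assumption that the source of the requests knows where every item is~\cite{push,rotor}. Pourdamghani, Avin, Sama and Schmid~\cite{seed} proposed \emph{SeedTree} to remove this assumption. Each item has a fixed random address, which spells a path from the root, and the item always stays on that path. A requested item moves to the root, and randomly chosen items are pushed down their own paths to make room. Theorem~1 of~\cite{seed} states that SeedTree is dynamically optimal for every $c\ge1$. Its proof, the only one we know of, takes seven lemmas and compares both SeedTree and the optimum with a tree ordered by recency.

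That theorem cannot be proved as it stands. The published push-down always continues to the level from which the requested item came, even through empty nodes. We show that an oblivious adversary can exploit this and make the competitive ratio unbounded. For $c\ge2$ and the half-full initial tree of~\cite{seed}, this holds even against an opponent that never moves an item.

Our main contribution is a short, self-contained proof of the theorem after one correction to the rule: \emph{the push-down stops at the first node that has room}. The fixed addresses, the local routing, the move to the root and the uniform choice of the pushed item are kept. So are the cost model and the range $c\ge1$, and the optimum is not bound by addresses. The ratio is strict, as in~\cite{seed}, when both algorithms begin with a sparse tree. From the half-full tree we prove it only with an additive term.

The proof compares the two trees directly. Roughly, the target of an item is four times its level in the optimal tree, and the potential is the total distance of the items from their targets. Items with small targets are few, so their addresses rarely share a long prefix. Hence at most about a quarter of the pushes move an item away from its target, and the push-down pays for itself.

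We fix the model in \S\ref{sec:model} and prove the corrected theorem in \S\ref{sec:online}. The counterexample in \S\ref{sec:original} explains why the correction is needed; the proof does not depend on it. We discuss related work in \S\ref{sec:related} and conclude in \S\ref{sec:conclusion}.

\section{Model and Preliminaries}
\label{sec:model}

We use the model of~\cite{seed} and make its initial conditions explicit.

\textbf{Items and nodes.}
Items $v_1,\dots,v_n$ are stored in an infinite binary tree whose root is on level $0$. Between requests a node holds at most $c$ items, and it is \emph{full} if it holds $c$. During a reconfiguration it may buffer one more. Each item has a fixed \emph{address}, an infinite bit string read as a path from the root. The online algorithm keeps each item on its path, so every node can forward a request by reading one bit.

\textbf{Initial tree.}
A \emph{start} assigns a level $\ell_0(u)$ to each item $u$, with at most $c2^{i-1}$ items on level $i$. The addresses are then drawn independently and uniformly, conditioned on no node receiving more than $c$ items. (Prescribed level sizes are not compatible with all addresses, so some conditioning is needed.) Two kinds of start will matter.
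\begin{itemize}
\item A \emph{half-full} start has exactly $\lfloor c2^{i-1}\rfloor$ items on each level $i$ up to the last one. This is the fractional occupancy $f=1/2$ chosen in~\cite{seed}.
\item A \emph{sparse} start has at most $c2^j$ items on level $4j$ for each $j\ge1$, and none elsewhere. One exists for all $n$ and $c$, with $O(\log n)$ levels.
\end{itemize}

\textbf{Costs and competitive ratio.}
The request sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ is fixed before any random choice is made. An access costs the current level of the item, and moving an item one level up or down costs $1$. The total cost of an algorithm $\ALG$ is $C_{\ALG}$. We also consider $C^+_{\ALG}=C_{\ALG}+m$, which charges each access for visiting the root, as in~\cite{rotor}.

The offline optimum $\OPT$ begins with the same levels $\ell_0$. We let it ignore addresses and edges, and require only that it has at most $c2^j$ items on level $j$ whenever it serves a request. This can only lower its cost, and makes its behavior independent of all random choices. We write $\ell(u)$ and $\ell^*(u)$ for the current levels of $u$ in the online tree and in the tree of $\OPT$.

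\begin{definition}[Dynamic optimality]
$\ALG$ is $\rho$-competitive if $\E[C_{\ALG}]\le\rho\,C_{\OPT}+b$ for all $\sigma$, where $b$ does not depend on $\sigma$. The ratio is strict if $b=0$. For a given capacity $c$, $\ALG$ is dynamically optimal if it has a strict ratio that does not depend on $n$.
\end{definition}

\section{Online SeedTree, Corrected}
\label{sec:online}

In this section $\ALG$ denotes Algorithm~\ref{alg}. It reconfigures in two phases, \emph{move-to-the-root} and \emph{push-down}. We call an iteration of its loop a \emph{push}. Each push leaves a full node behind, so a request causes at most $n/c$ pushes.

\begin{algorithm}[h]
\caption{SeedTree with the corrected rule}
\label{alg}
\small
\KwIn{Requested item $v$.}
Follow the address of $v$ from the root until $v$ is found.\\
Move $v$ to the root, and let $s$ be the root.\\
\While{$s$ holds $c+1$ items}{
Draw one of them, $u$, uniformly at random.\\
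Move $u$ to the next node on its path, and let $s$ be that node.
}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every $c\ge1$, Algorithm~\ref{alg} with a sparse start is dynamically optimal. For all $\sigma$,
\[
\E[C_{\ALG}]\le(9c+25)\,C_{\OPT},\qquad
\E[C^+_{\ALG}]\le16\,C^+_{\OPT}.
\]
From any other start, both bounds hold with an additive term independent of $\sigma$. For a half-full start this term is $O(n\log n)$.
\end{theorem}

We prove the theorem at the end of the section, and begin with the two facts we need about addresses.

\begin{observation}
\label{obs:pair}
The addresses of two distinct items agree on their first $r$ bits with probability at most $2\cdot2^{-r}$.
\end{observation}

Indeed, fix all addresses but that of one of the two items. The other items fill at most half of the nodes on its initial level. Its address is therefore a uniform string conditioned on an event of probability at least $1/2$.

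Call a request a \emph{miss} if the item is not in the root of $\ALG$. Other requests cost nothing and change nothing. On a miss the root gains the requested item and, if it overflows, loses a uniformly random one. No address plays a part in this, which gives the second fact.

\begin{observation}
\label{obs:miss}
The event that $\sigma_t$ is a miss is independent of the addresses.
\end{observation}

We now define the potential. For a sparse start let $g(u)=\ell_0(u)/4$, and otherwise let $g(v_i)=\lceil\log_2(i+1)\rceil$. In both cases $g\ge1$, and $g$ takes each value $j$ at most $c2^j$ times. Define the \emph{class} of an item and the potential by
\[
k(u)=\min\{\ell^*(u),g(u)\},\qquad
\Phi=\sum_u\bigl|\ell(u)-4k(u)\bigr|.
\]
The only purpose of $g$ is to make the initial potential $\Phi_0$ vanish for a sparse start. At each request, class $0$ has at most $c$ items, and class $j\ge1$ has at most $2c2^j$.

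The first lemma says that the potential pays for a push-down of any length, up to a constant.

\begin{lemma}
\label{lem:push}
Condition on $\sigma_t$ being a miss. If its push-down makes $p$ pushes and changes $\Phi$ by $\Delta\Phi$, then $\E[p+2\Delta\Phi]\le9$.
\end{lemma}

\begin{proof}
Call an item $u$ \emph{deep} while $\ell(u)\ge4k(u)$. Pushing a deep item raises $\Phi$ by $1$, and pushing any other item lowers it by $1$. If $G$ pushes draw a deep item, then $\Delta\Phi=2G-p$. So we must show that $\E[4G-p]\le9$.

Let $d_i$ be the number of deep items among the $c+1$ candidates for the push from level $i$, with $d_i=0$ if there is no such push. Given the addresses and all earlier draws, a deep item is pushed from level $i$ with probability $d_i/(c+1)$. Hence $(c+1)\E[G]=\E[\sum_i d_i]$. Let $D$ be the set of items that are a deep candidate at least once. A deep candidate appears again only if it has just been drawn, so $\sum_i d_i\le|D|+G$. Therefore
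\begin{equation}
\label{eq:draws}
c\,\E[G]\le\E[|D|].
\end{equation}

Let $D_j$ consist of the items of class $j$ in $D$. Each is a candidate on some level between $4j$ and $p-1$. Thus at most $(p+3)/4$ of the sets $D_j$ are nonempty, and all addresses in $D_j$ follow the path of the push-down for their first $4j$ bits.

For $j\ge1$, let $X_j$ count the pairs of items of class $j$ whose addresses agree on the first $4j$ bits. If $|D_j|>c$, pairing $c$ of its items with each of the others gives $c(|D_j|-c)\le X_j$. So $|D_j|\le c+X_j/c$ in all cases, and $|D_0|\le c$. With $X=\sum_{j\ge1}X_j$, every outcome satisfies
\begin{equation}
\label{eq:path}
|D|\le c\,\frac{p+3}{4}+\frac{X}{c}.
\end{equation}

The classes are not random, so $X$ depends only on the addresses. By Observations~\ref{obs:pair} and~\ref{obs:miss},
\[
\E[X]\le\sum_{j\ge1}\frac{(2c2^j)^2}{2}\cdot2\cdot2^{-4j}=\frac{4c^2}{3}.
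\]
Now \eqref{eq:draws} and \eqref{eq:path} give $\E[4G-p]\le3+16/3<9$.
\end{proof}

The path of the push-down may be correlated with the addresses in any way, since \eqref{eq:path} holds for every path.

Lemma~\ref{lem:push} is enough for the bound on $C^+$. When the root is free, we must also charge the constant per miss to $\OPT$. For this we use the standard analysis of random eviction in paging~\cite{rs}.

\begin{lemma}
\label{lem:miss}
The number $M$ of misses satisfies $\E[M]\le(c+1)\,C_{\OPT}$.
\end{lemma}

\begin{proof}
Let $\Psi$ count the items that are in the root of $\OPT$ but not in that of $\ALG$. Initially $\Psi=0$, and a move of $\OPT$ raises $\Psi$ by at most $1$. On a miss for $v$, moving $v$ to the root lowers $\Psi$ by $1$ if $\ell^*(v)=0$, and otherwise leaves it unchanged. The push from the root, if any, raises $\Psi$ by $1$ with probability at most $c/(c+1)$. So the miss changes $\Psi$ by at most $\ell^*(v)-1/(c+1)$ in expectation. Summing, and using $\Psi\ge0$, gives $0\le C_{\OPT}-\E[M]/(c+1)$.
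\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The amortized cost of an event is its cost to $\ALG$ plus twice the change in $\Phi$. There are three kinds of event.
\begin{enumerate}
\item A move of $\OPT$ changes the class of one item by at most $1$. Its amortized cost is at most $8$, and $\OPT$ pays $1$.
\item Accessing $v$ on level $\ell$ and moving it to the root costs $2\ell$. It changes $\Phi$ by $4k(v)-|\ell-4k(v)|\le8k(v)-\ell$. The amortized cost is at most $16k(v)\le16\ell^*(v)$, and $\OPT$ pays $\ell^*(v)$.
\item The push-down after a miss has expected amortized cost at most $9$, by Lemma~\ref{lem:push}.
\end{enumerate}
Summing over all events, and using $\Phi\ge0$,
\[
\E[C_{\ALG}]\le16\,C_{\OPT}+9\,\E[M]+2\Phi_0.
\]
Lemma~\ref{lem:miss} now gives the first bound and $M\le m$ gives the second, each with the additive term $2\Phi_0$. For a sparse start, initially $4k(u)=\ell_0(u)$ for all $u$, so $\Phi_0=0$. For a half-full start, all initial levels and classes are $O(\log n)$, so $\Phi_0=O(n\log n)$.
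\end{proof}

If the initial levels are filled up to a fraction $f<1$ instead of $1/2$, the factor $2$ in Observation~\ref{obs:pair} becomes $1/(1-f)$. The proof is otherwise the same, with constants that depend on $f$.

\section{A Counterexample for the Original Rule}
\label{sec:original}

Algorithm~1 of~\cite{seed}, which we call the \emph{original rule}, serves a request on level $\ell$ as follows. It moves the item to the root and makes an \emph{attempt} of exactly $\ell$ pushes, beginning at the root. Each push draws uniformly among the items of the current node, including the one that has just arrived, whether or not the node overflows. The attempt succeeds if the node it reaches on level $\ell$ was not full. Otherwise it is undone, and a new attempt is made. The following is immediate.

\begin{observation}
\label{obs:original}
Under the original rule, a request on level $\ell$ involves no deeper level and lifts no item but the requested one. It changes the numbers of items in nodes only on level $\ell$, where the node of the requested item loses one and some node gains one.
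\end{observation}

This already contradicts the published theorem for every $c\ge1$ and every occupancy $f<1$. The root always holds $\lfloor cf\rfloor<c$ items, so each pass through $c$ fixed items costs at least $1$. The optimum moves these items to the root once and pays nothing afterwards.

One might hope to escape by charging for the root, or by binding the optimum to the same addresses and level sizes. The next theorem rules out both. Let $\STAT$ be the algorithm that never changes the initial tree.

\begin{theorem}
\label{thm:lower}
Let $c\ge2$ and $\rho>0$. There is a half-full start such that, for every $b$, the expected access cost of the original rule exceeds $\rho\,C^+_{\STAT}+b$ on some fixed sequence $\sigma$.
\end{theorem}

The idea is to drain the paths of a few items, after which these items fall far whenever they leave the root. Fix an integer $h\ge1$, and put
\[
\delta=\frac{1}{12c\,(2c+2)^h},\qquad T=\frac{c\,2^{h+1}}{\delta}.
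\]
Take the half-full start on levels $0,\dots,h+T$. Its levels are filled independently of one another, and the distribution of each is invariant under permutations of its nodes. Let $A$ be the set of the $c$ items that start on level $1$, and let $x_t$ be a fixed item that starts on level $h+t$. The sequence has $T$ rounds. Round $t$ consists of $R$ passes through $A$, a request to $x_t$, and a request to an independent, uniformly random item $a_t\in A$.

Let $\mathcal{E}$ be the event that all addresses in $A$ begin by going left. It has probability $2^{-c}$. Let $U$ consist of the nodes of the left subtree on levels $1,\dots,h$, and let $Z<c2^h$ be the number of items in $U$ between requests. Call a round \emph{shallow} if some item of $A$ is in $U$ when its passes end.

\begin{lemma}
\label{lem:drain}
Given $\mathcal{E}$, the expected number of shallow rounds is at most $T/2$.
\end{lemma}

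\begin{proof}
By Observation~\ref{obs:original}, level $h+t$ plays no part before $x_t$ is requested. So every request on levels $1,\dots,h$ is to an item of $A$, which then lies in $U$. Hence $Z$ never increases. It suffices to show that a shallow round lowers $Z$ with probability at least $\delta$, for then the expected number of such rounds is at most $c2^h/\delta=T/2$.

Let round $t$ be shallow, and put $L=h+t$. Condition on the run up to the end of its passes, and on the addresses of all items that start above level $L$. This reveals nothing about level $L$. Let $a\in A$ lie in $U$, on level $j$. This level has $c2^{j-1}$ items, and one of them is in the left half. So some node $s$ in its right half is not full. Consider the following events, each conditioned on the earlier ones.
\begin{enumerate}
\item The path of $x_t$ contains $s$. This has probability $2^{-j}\ge2^{-h}$.
\item The first attempt for $x_t$ draws neither $x_t$ at the root nor $a$ at its node. Each of these draws, if it takes place, has at least two candidates. So the probability is at least $1/4$.
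\item This attempt succeeds. Fix its draws and the address of $x_t$, which determine the node it reaches. The node vacated by $x_t$ has room. The other $2^L-1$ nodes of level $L$ are still symmetric, and at most $2^{L-1}$ of them are full. As $L\ge2$, the probability is at least $1/3$.
\item We have $a_t=a$, and the first attempt for $a$ draws $x_t$ in each of its $j$ pushes. This has probability at least $c^{-1}(c+1)^{-h}$.
\end{enumerate}
All four events occur with probability at least $\delta$. The last attempt then ends in $s$, which still has room. So the node of $a$ loses an item, a node outside $U$ gains one, and $Z$ drops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\mathcal{E}$, and consider a round that is not shallow. The root holds fewer than $c$ items, so some item of $A$ is deeper than $h$ when the passes end. Requests to $A$ never increase the largest level of an item of $A$. Hence every pass of this round began with an item of $A$ deeper than $h$, and that item was not lifted before its request. Each pass therefore costs more than $h$.

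By Lemma~\ref{lem:drain}, the expected access cost is at least $2^{-c}\,TRh/2$, and this remains true for some fixed choice of $a_1,\dots,a_T$. On the other hand,
\[
C^+_{\STAT}\le T\,(2cR+h+T+3).
\]
Choose $h>\rho\,c\,2^{c+2}$, and then take $R$ large enough.
\end{proof}

The example points to the step of~\cite{seed} that fails. Lemma~1 there says that the push-down visits a uniformly random node of each level. The proof of Lemma~4 there infers that a given item on level $i$ is drawn with probability $1/(fc2^i)$. This needs uniformity given the current tree, which fixed addresses do not provide. An item that has just entered an empty node is drawn again with probability one.

\section{Additional Related Work}
\label{sec:related}

Avin, Mondal and Schmid~\cite{push} introduced self-adjusting complete trees and analyzed the algorithm Random-Push through working set bounds. The argument of~\cite{seed} follows their plan.

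The work closest to our proof is by Avin, Bienkowski, Salem, Sama, Schmid and Schmidt~\cite{rotor}. They simplified the analysis of Random-Push using a multiple of the potential $\sum_u\max\{0,\ell(u)-2\ell^*(u)-1\}$, and analyzed a deterministic variant, Rotor-Push. The idea of comparing a level with a multiple of the optimal level is theirs. Their algorithms choose the direction of each push by a fresh coin or a rotor, and so need a map to find items (see Table~\ref{tab}). We add two things. The count in Lemma~\ref{lem:push} handles fixed addresses, and the absolute value in $\Phi$ pays for push-downs that are longer than the access.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Algorithm & Local routing & Ratio\\
\midrule
Random-Push~\cite{push,rotor} & No & $16$\\
Rotor-Push~\cite{rotor} & No & $12$\\
Original rule (half-full start, $c\ge2$) & Yes & unbounded\\
Algorithm~\ref{alg} (sparse start, $c\ge1$) & Yes & $16$\\
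\bottomrule
\end{tabular}
\caption{Strict ratios when an access costs its level plus one. The first two rows refer to complete trees with one item per node and swaps of unit cost.}
\label{tab}
\end{table}

The remaining ingredients are classical. Stopping at the first node with room is the insertion rule of digital search trees~\cite{ce} and of consistent hashing with bounded loads~\cite{mtz}. Counting colliding pairs is the usual tool of universal hashing~\cite{cw}, and Lemma~\ref{lem:miss} adapts the argument of Raghavan and Snir~\cite{rs}.

Dynamic optimality was first posed for binary search trees~\cite{splay}, where there has been much recent progress~\cite{chmel,ip}. Those results concern rotations, which move whole subtrees at unit cost, and we do not use them.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The central claim of~\cite{seed}, that local routing is compatible with dynamic optimality at every capacity, is true and has a short proof. It holds for a push-down that stops as soon as it can, run from a sparse start, and it fails for the published push-down.

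Two questions remain. We do not know whether the additive term for the half-full start can be removed. Also, the corrected rule does not preserve the number of items on each level. For a network with a fixed set of nodes, it would be useful to have a local, constant-competitive rule that does.

\end{document}
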